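\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label=(\roman*),itemsep=0pt}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Optimal Activation Rules for the Haugazeau Method\\
and the Complexity of Best Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
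We determine, up to absolute constants, the number of operator evaluations needed to compute the best approximation from the common fixed point set of $p$ firmly quasinonexpansive operators in a Hilbert space. Let $K$ be the regularity constant of the problem divided by the relative accuracy. This number is $\Theta(pK^2)$ if the order of activation is fixed in advance, be it cyclic or random. If the order may depend on past evaluations, it is $\Theta(pK+K^2)$ for deterministic methods and $\Theta(pK^{2/3}+K^2)$ for randomized ones. All three bounds are attained by Haugazeau methods that need no knowledge of the constants of the problem and converge strongly without regularity. The same three expressions give the oracle complexity of minimizing the maximum of $p$ nonsmooth convex functions to accuracy $1/K$. For that problem, this lowers the deterministic upper bound from $O(pK^2)$ to $O(pK+K^2)$ and removes all logarithmic factors from the randomized one.
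\end{abstract}

\section{Introduction}

Let $\HH$ be a separable real Hilbert space with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$, and let $x_0\in\HH$. Let $T_1,\dots,T_p$ be firmly quasinonexpansive operators on $\HH$, such as projectors, resolvents, or subgradient projectors, and set $Z=\bigcap_{j=1}^p\Fix T_j$.

The approach of Haugazeau \cite{Haug68} to the computation of $\proj_Zx_0$ is to project $x_0$ onto simple supersets of $Z$, which are assembled from the half-spaces
\[
H(x,y)=\{z\in\HH\mid\scal{z-y}{x-y}\le0\}.
\]
We work with the following form of it, which belongs to the outer approximation framework of \cite{Comb00}; see also \cite{Baus01}.

\begin{algorithm}\label{a:1}
Set $C_0=\HH$ and iterate
\[
\begin{array}{l}
\text{for }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{select }k_n\in\{1,\dots,p\}\text{ and }C_n'\in\{H(x_0,x_n),\,C_n\}\\
C_{n+1}=C_n'\cap H(x_n,T_{k_n}x_n)\\
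x_{n+1}=\proj_{C_{n+1}}x_0.
\end{array}\right.
\end{array}
\]
A step is \emph{classical} if $C_n'=H(x_0,x_n)$ and \emph{cumulative} if $C'_n=C_n$.
\end{algorithm}

Haugazeau activated the indices cyclically. Madariaga \cite{Mada26} recently proved that strong convergence is preserved when they are drawn at random, and compared the two rules in qualitative terms \cite[Remark~4.8]{Mada26}. Convergence rates for deterministic versions appear in \cite{Poku21,Pang15}. These works leave open which activation rule is best, how much is gained by randomizing it, and whether some entirely different method could do better.

We answer these questions by computing the number of evaluations that are necessary and sufficient to find $\proj_Zx_0$ with relative error $\delta$, under a regularity condition with constant $\kappa$ (Definition~\ref{d:reg}). With $K=\kappa/\delta$, the result is the following.
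\begin{equation}\label{e:table}
\begin{array}{l|l}
\text{Class of methods}&\text{Number of evaluations}\\\hline
\text{prescribed order (cyclic, i.i.d., \dots)}&\Theta(pK^2)\\
\text{deterministic}&\Theta(pK+K^2)\\
\text{randomized}&\Theta(pK^{2/3}+K^2)
\end{array}
\end{equation}
The lower bounds hold for all methods in each class, and the upper bounds are attained by Algorithm~\ref{a:1}. Thus randomizing a prescribed order does not improve the worst case, adapting the order does, and randomization brings a further gain once the order is adaptive.

The table also describes the minimization of $\max_jf_j$ to accuracy $\varepsilon$ over a ball of radius $R$, where $f_1,\dots,f_p$ are convex and $L$-Lipschitzian and $K=LR/\varepsilon$. For this problem the subgradient method uses $O(pK^2)$ evaluations. To our knowledge, no better dimension-free deterministic bound was available for nonsmooth functions; see the accounts in \cite{Carm21,Glad26}. Smoothing \cite{Nest05} gives $pK$ up to logarithms, but only when the functions have Lipschitzian gradients. The exponent $2/3$ is due to Carmon, Jambulapati, Jin, and Sidford \cite{Carm21}. They proved the randomized lower bound and, by ball oracle acceleration, the upper bound $pK^{2/3}+K^{8/3}$ up to polylogarithmic factors. The term $K^{8/3}$ was reduced to $K^2$ in \cite{Asi21}, again up to such factors.

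Our contribution lies in the last two upper bounds of \eqref{e:table}, neither of which uses momentum or smoothing. The deterministic one rests on the fact that cumulative Haugazeau iterates have bounded quadratic variation along every subsequence. We show that such a sequence can be distributed online among $p$ indices so that, after $N$ rounds, its mean is within $O(p/N)$ of the convex hull of the points received by each index. The randomized one combines classical steps with an exponential reweighting whose rate is chosen so that the logarithms cancel. The lower bounds adapt constructions from \cite{Carm21,Nemi83,Wood16}.

Section~\ref{sec:2} fixes the notation and the model of computation. The two activation rules and the lower bounds are studied in Section~\ref{sec:3}. They are applied to best approximation in Section~\ref{sec:4} and to the minimization of a maximum in Section~\ref{sec:5}.

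\section{Notation and background}\label{sec:2}

\subsection{Notation}

The closed ball with center $x$ and radius $r$ is $B(x,r)$, the distance to a set $C$ is $d_C$, and $\xi^+=\max\{\xi,0\}$. An operator $T\colon\HH\to\HH$ is firmly quasinonexpansive if and only if $\Fix T\subset H(x,Tx)$ for every $x\in\HH$ \cite[Proposition~4.2]{Livre}. In this case $\Fix T$ is closed and convex, and possibly empty. We say that $\mathrm{Id}-T$ is demiclosed at $0$ if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $u\in\Fix T$. We set
\[
\rho_j(x)=\|x-T_jx\|\quad\text{and}\quad\varphi(x)=\|x-x_0\|^2.
\]
All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

A \emph{method with budget $N$} makes at most $N$ queries $(k,u)\in\{1,\dots,p\}\times\HH$ and then outputs a point of $\HH$. The answer to a query is $T_ku$. For problems described by convex functions $f_1,\dots,f_p$, the answer is $f_k(u)$ together with a subgradient of $f_k$ at $u$, and we speak of a \emph{first-order method}. Memory and arithmetic are not restricted. We distinguish three classes.
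\begin{itemize}[itemsep=0pt]
\item In a \emph{randomized} method, the queries and the output are measurable functions of the previous answers and of a random seed.
\item A \emph{deterministic} method is a randomized method that does not use the seed.
\item A \emph{prescribed} method is a randomized method in which the indices $k$ depend on the seed only. The points $u$ may still depend on the answers.
\end{itemize}
The \emph{complexity} of a family of problems for a class is the least budget with which a method of that class solves each problem in the family with probability at least $2/3$. We set
\begin{equation}\label{e:psi}
\psi(p,K)=\begin{cases}
pK^2,&\text{for the prescribed class;}\\
pK+K^2,&\text{for the deterministic class;}\\
pK^{2/3}+K^2,&\text{for the randomized class.}
\end{cases}
\end{equation}

\subsection{Preliminary results}

The first lemma collects standard properties of Algorithm~\ref{a:1}.

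\begin{lemma}\label{l:1}
In Algorithm~\ref{a:1}, $Z\subset C_n$ whenever $C_n$ is defined. Moreover, the following hold as long as the sets $C_n$ are nonempty.
\begin{enumerate}
\item\label{l:1i} $\rho_{k_n}(x_n)^2\le\varphi(x_{n+1})-\varphi(x_n)$.
\item\label{l:1ii} If $n\le n'$ and the steps between $n$ and $n'$ are cumulative, then $\|x_{n'}-x_n\|^2\le\varphi(x_{n'})-\varphi(x_n)$.
\item\label{l:1iii} Suppose that $Z\ne\varnothing$, set $D=d_Z(x_0)$, and let $z\in B(x_0,\|x_n-x_0\|)$. Then
\[
\|x_n-\proj_Zx_0\|^2\le D^2-\varphi(x_n)\le2D\,d_Z(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_n=\proj_{C_n}x_0$, we have $C_n\subset H(x_0,x_n)$. Hence $C_n\subset C'_n\subset H(x_0,x_n)$, and $Z\subset C_n$ follows by induction. Expanding the square gives
\begin{equation}\label{e:pyth}
(\forall v\in H(x_0,x_n))\quad\|v-x_n\|^2\le\varphi(v)-\varphi(x_n).
\end{equation}
\ref{l:1i}: Take $v=x_{n+1}$ and note that the distance from $x_n$ to $H(x_n,T_{k_n}x_n)$ is $\rho_{k_n}(x_n)$.
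\ref{l:1ii}: Take $v=x_{n'}\in C_n$.
\ref{l:1iii}: For the first inequality, take $v=\proj_Zx_0$. For the second, use $0\le D-\|x_n-x_0\|\le D-\|z-x_0\|\le d_Z(z)$.
\end{proof}

\begin{lemma}\label{l:2}
Let $f\colon\HH\to\RR$ be convex and $1$-Lipschitzian, and let $s$ be a selection of $\partial f$. Let $e(x)$ be $s(x)/\|s(x)\|$ if $s(x)\neq0$, and a fixed unit vector otherwise. Define $G_f\colon x\mapsto x-f(x)^+e(x)$. Then $\|x-G_fx\|=f(x)^+$, $\Fix G_f=\{f\le0\}$, $G_f$ is firmly quasinonexpansive, and $\mathrm{Id}-G_f$ is demiclosed at $0$.
\end{lemma}

\begin{proof}
The first two claims are clear, and the last follows from the weak lower semicontinuity of $f$. If $f(z)\le0<f(x)$, then $\scal{z-x}{s(x)}\le-f(x)$ and $0<\|s(x)\|\le1$. Therefore $\scal{z-G_fx}{x-G_fx}=f(x)\bigl(\scal{z-x}{e(x)}+f(x)\bigr)\le0$.
\end{proof}

\section{Complexity analysis}\label{sec:3}

In this section $Z$ may be empty. We group the steps of Algorithm~\ref{a:1} into runs, each of which either moves the iterate away from $x_0$ or finds a nearly feasible point. The current set and iterate are written $C$ and $x$.

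\begin{definition}\label{d:run}
Let $r>0$ and $K\ge1$. An \emph{$(r,K)$-run} continues Algorithm~\ref{a:1} from its current state and ends in one of two ways.
\begin{enumerate}
\item It \emph{overflows}, and is stopped at once, when a step makes $C$ empty or brings the total increase of $\varphi(x)$ during the run above $r^2$.
\item It \emph{succeeds} if it terminates without overflowing and returns a point $z\in B=B(x_0,\|x-x_0\|)$, where $x$ is the final iterate, with the following property. For every $j$ and every convex $1$-Lipschitzian function $f\colon\HH\to\RR$ such that $f\le\rho_j$ on $B$, we have $f(z)\le r/K$.
\end{enumerate}
\end{definition}

By Lemma~\ref{l:1}\ref{l:1i}, the ball $B$ contains all earlier iterates.

\subsection{A deterministic activation rule}

For each index $j$, the rule stores a past iterate $y_j$ that is nearly fixed by $T_j$, a vector $v_j$, and a number $\tau_j$. One may think of $\tau_j$ as the intended time between two updates of $y_j$.

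\begin{algorithm}\label{a:det}
Set $\eta=r/(2K)$ and $N=\lceil32pK\rceil$. All steps are cumulative, and the procedure is stopped if it overflows.
\begin{enumerate}[label=\arabic*.]
\item For $j=1,\dots,p$, perform steps with $T_j$ until $\rho_j(x)\le\eta$, and then set $y_j=x$, $v_j=0$, and $\tau_j=2p$.
\item Perform $N$ rounds, each consisting of the following.
\begin{enumerate}[label=(\alph*)]
\item For every $j$, set
\[
d_j=x-y_j\quad\text{and}\quad\sigma_j=\frac{\|v_j+d_j\|^2-\|v_j\|^2}{\tau_j^2}.
\]
Let $k$ be the first index that maximizes $\sigma_j$.
\item If $\sigma_k>0$, evaluate $T_kx$. If moreover $\rho_k(x)>\eta$, perform a step with $T_k$ and go back to (a).
\item For every $j$, replace $v_j$ by $v_j+d_j$. Then, if $\sigma_k>0$, \emph{refresh} $k$: replace $v_k$ by $v_k-\tau_kd_k$ and set $y_k=x$.
\item \emph{Reset} every $j$ such that $\|v_j\|>2r\tau_j$: set $v_j=0$ and halve $\tau_j$.
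\end{enumerate}
\item Return the mean $z$ of the $N$ points $x$ at which (c) was executed.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:det}
Algorithm~\ref{a:det} is an $(r,K)$-run that uses at most $34pK+5K^2$ evaluations.
\end{theorem}

\begin{proof}
An evaluation with residual greater than $\eta$ triggers a step. By Lemma~\ref{l:1}\ref{l:1i}, this step makes $C$ empty or increases $\varphi(x)$ by more than $\eta^2$. Hence there are at most $\lceil4K^2\rceil$ such evaluations. There are at most $p+N$ others, which proves termination and the bound.

Now suppose that no overflow occurs. By Lemma~\ref{l:1}\ref{l:1ii}, any two iterates of the run are at distance at most $r$. At a refresh of $j$, the vector $d_j$ is the difference between the new and the old value of $y_j$. These values are iterates taken in chronological order, so the same lemma yields
\begin{equation}\label{e:qv}
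(\forall j)\quad\sum_{\text{refreshes of }j}\|d_j\|^2\le r^2.
\end{equation}
Define
\[
S=\sum_{j=1}^p\frac1{\tau_j}\quad\text{and}\quad\Phi=\sum_{j=1}^p\frac{\|v_j\|^2}{\tau_j^3}.
\]
Initially $S=1/2$ and $\Phi=0$. We show by induction that $S\le1$ after every round.

Consider a round that starts with $S\le1$. Parts (a) and (b) change neither $S$ nor $\Phi$. Let $d_j$, $\sigma_j$, and $k$ be the values computed in the last execution of (a), and let $v_j$ be the values before (c). If $\sigma_k\le0$, then (c) changes $\Phi$ by $\sum_j\sigma_j/\tau_j\le0$. If $\sigma_k>0$, we use the identity
\[
\|v_k+d_k-\tau_kd_k\|^2-\|v_k+d_k\|^2=-\tau_k^3\sigma_k+(\tau_k^2-\tau_k)\|d_k\|^2.
\]
It shows that (c) increases $\Phi$ by at most
\begin{equation}\label{e:inc}
\sum_{j=1}^p\frac{\sigma_j}{\tau_j}-\sigma_k+\frac{\|d_k\|^2}{\tau_k}
\le(S-1)\sigma_k+\frac{\|d_k\|^2}{\tau_k}\le\frac{\|d_k\|^2}{\tau_k}.
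\end{equation}
A reset of $j$ increases $S$ by $1/\tau_j$ and decreases $\Phi$ by more than $4r^2/\tau_j$, where $\tau_j$ is the value before the reset. Now add up the changes of $\Phi$ over this round and all the previous ones. Since the numbers $\tau_j$ never increase, \eqref{e:qv} and \eqref{e:inc} show that, at the end of the round,
\[
0\le\Phi\le r^2S-4r^2\bigl(S-\tfrac12\bigr).
\]
Thus $S\le2/3$, which completes the induction. In particular, $\tau_j\ge1$ at all times.

Fix $j$ and divide the rounds into phases in which $\tau_j$ has a constant value $\tau$ when (c) is executed. At the beginning of a phase $v_j=0$, and at the beginning of each of its rounds $\|v_j\|\le2r\tau$. Part (c) adds $d_j$ or $(1-\tau)d_j$ to $v_j$, and both have norm at most $r\tau$. Hence the value $\bar v$ of $v_j$ after the last execution of (c) in the phase satisfies $\|\bar v\|\le3r\tau$. Let $y'$ and $y''$ be the values of $y_j$ at the beginning and at the end of the phase. The refreshes telescope, so that
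\[
\Bigl\|\sum_{\text{rounds of the phase}}d_j\Bigr\|=\|\bar v+\tau(y''-y')\|\le4r\tau.
\]
The values of $\tau$ are $2p,p,p/2,\dots$, and therefore the sum of the vectors $d_j$ over all the rounds has norm at most $16pr$. This sum is $N(z-z_j)$, where $z_j$ is the mean of the values of $y_j$ at the beginning of the $N$ rounds. Each of these values lies in $B$ and satisfies $\rho_j(y_j)\le\eta$. Consequently, for $f$ as in Definition~\ref{d:run},
\[
f(z)\le f(z_j)+\|z-z_j\|\le\eta+\frac{16pr}N\le\frac rK.
\]
Finally, $z\in B$ since it is a mean of iterates.
\end{proof}

\begin{remark}
If each index $j$ were refreshed with probability $1/\tau_j$, the increments of $v_j$ would have mean zero. Up to sign, they would be the errors of a table estimator of the kind used in \cite{Defa14}. Part (a) replaces this random choice by a greedy one, in the tradition of vector balancing games \cite{Spen77}. The bound \eqref{e:qv} keeps $\Phi$ from growing with $N$, and the resets turn a bound on average over $j$ into a bound for every $j$ without a factor $\log p$.
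\end{remark}

\subsection{A random activation rule}

The next rule favors the operators whose residuals have been large. Reweighting of this kind goes back to \cite{Clar95} and is used for finite maxima in \cite{Shal16}.

\begin{algorithm}\label{a:ran}
Set
\[
M=\lceil(4K)^{2/3}\rceil,\quad P=\max\{p,M^2\},\quad a=\frac r{\sqrt M},\quad\lambda=\frac{\ln P}2,\quad V_1=\dots=V_p=0.
\]
All steps are classical, and the procedure is stopped if it overflows. Repeat the following epoch until $M$ points have been retained, and then return the mean $z$ of these points.
\begin{enumerate}[label=(\alph*)]
\item For every $j$, set $\pi_j=e^{\lambda V_j}/\sum_{i=1}^pe^{\lambda V_i}$ and $\mu_j=(\pi_j+1/p)/2$.
\item Perform $2P$ steps with indices drawn independently from $\mu$. Select one of these steps uniformly and independently, and let $w$ be the iterate from which it was taken.
\item Evaluate $\rho_1(w),\dots,\rho_p(w)$. If
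\begin{equation}\label{e:test}
\sum_{j=1}^p\mu_j\rho_j(w)^2\le\frac{a^2}{2P},
\end{equation}
retain $w$ and add $\rho_j(w)/a$ to $V_j$ for every $j$. Otherwise, discard $w$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:ran}
Algorithm~\ref{a:ran} terminates almost surely and is an $(r,K)$-run. The expected number of evaluations is at most $25pK^{2/3}+306K^2$.
\end{theorem}

\begin{proof}
Call a step \emph{bad} if the iterate $x$ from which it is taken violates \eqref{e:test} for the current $\mu$. For a bad step,
\begin{equation}\label{e:bad}
\sum_{j=1}^p\mu_j\min\{\rho_j(x),a\}^2\ge\frac{a^2}{2P}.
\end{equation}
This is clear if no residual exceeds $a$, and otherwise it follows from $\mu_j\ge1/(2P)$. The left-hand side of \eqref{e:bad} is the conditional expectation of $\min\{\rho_k(x),a\}^2$ given the past, where $k$ is the index drawn at that step. Only the last step can overflow, so Lemma~\ref{l:1}\ref{l:1i} shows that the sum of $\min\{\rho_k(x),a\}^2$ over all the steps is at most $r^2+a^2=(M+1)a^2$. Hence the expected number of bad steps is at most $2P(M+1)$.

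Given the steps of a completed epoch, the probability that $w$ is discarded is the proportion of bad steps among them. The expected number of discarded points is thus at most $M+1$, and the expected number of epochs started is at most $2M+1$. An epoch uses at most $3P$ evaluations, and $3\le M\le3.52K^{2/3}$. The expected number of evaluations is therefore at most $7M\max\{p,M^2\}\le25pK^{2/3}+306K^2$.

Now suppose that no overflow occurs. Let $w$ be a retained point and set $\xi_j=\rho_j(w)/a$. Since $\mu_j\ge1/(2P)$ and $\mu_j\ge\pi_j/2$, \eqref{e:test} gives
\[
(\forall j)\;\;0\le\xi_j\le1\qquad\text{and}\qquad\sum_{j=1}^p\pi_j\xi_j^2\le\frac1P.
\]
For $\xi\in[0,1]$, the power series of the exponential yields $e^{\lambda\xi}\le1+\lambda\xi+e^\lambda\xi^2$. By the Cauchy--Schwarz inequality and $e^\lambda=\sqrt P$, retaining $w$ multiplies $\Psi=\sum_je^{\lambda V_j}$ by
\[
\sum_{j=1}^p\pi_je^{\lambda\xi_j}\le1+\frac\lambda{\sqrt P}+\frac{e^\lambda}P=1+\frac{\lambda+1}{\sqrt P}.
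\]
Initially $\Psi=p\le e^{2\lambda}$. Moreover $M\le\sqrt P$, and $\lambda\ge1$ because $P\ge9$. At termination we thus have $\Psi\le e^{3\lambda+1}\le e^{4\lambda}$, and hence $V_j\le4$ for every $j$. The retained points $w_1,\dots,w_M$ lie in $B$, and so does $z$. For $f$ as in Definition~\ref{d:run},
\[
f(z)\le\frac1M\sum_{l=1}^M\rho_j(w_l)=\frac{aV_j}M\le\frac{4r}{M^{3/2}}\le\frac rK.\qedhere
\]
\end{proof}

\begin{remark}\label{r:cost}
A classical step has a closed form \cite[Corollary~29.25]{Livre}, and the position of $w$ can be drawn at the beginning of the epoch. Algorithm~\ref{a:ran} therefore stores $O(1)$ vectors and $O(p)$ scalars, and it performs $O(1)$ vector operations per evaluation. Algorithm~\ref{a:det} is more expensive, since it handles $O(p)$ vectors in each round and projects onto a polyhedron at each step. We claim its optimality only with respect to the number of evaluations.
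\end{remark}

\subsection{Lower bounds}

The three constructions below follow \cite{Wood16}, \cite{Carm21}, and \cite{Nemi83}, in that order. We give full proofs because best approximation calls for a lower bound on the distance to the approximate solutions, and not only on the function value.

\begin{theorem}\label{t:low}
There is an absolute constant $c>0$ with the following property. Suppose that $\dim\HH=\infty$, $p\ge2$, and $K\ge36$. Consider a first-order method in one of the three classes, with budget $N\le c\,\psi(p,K)$. Then there exist convex $1$-Lipschitzian functions $g_1,\dots,g_p\colon\HH\to[0,+\infty[$ that vanish at a common unit vector, and selections of their subdifferentials, such that, with probability at least $1/2$, the output is at distance at least $1/6$ from
\[
A=\Bigl\{x\in\HH\Bigm|\max_{1\le j\le p}g_j(x)\le1/K\Bigr\}.
\]
\end{theorem}

\begin{proof}
Each construction uses an integer $q\ge1$ and orthonormal vectors $e_1,\dots,e_n$, where $n=2q$. Set $\theta=1/\sqrt n$ and
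\[
w=\theta\sum_{t=1}^ne_t,\qquad\ell_1(x)=\theta-\scal x{e_1},\qquad\ell_t(x)=\scal x{e_{t-1}-e_t}\quad(2\le t\le n).
\]
Then $\|w\|=1$, $\ell_t(w)=0$, and $\theta-\scal x{e_t}=\sum_{s\le t}\ell_s(x)$. The functions $g_j$ will vanish at $w$, and we shall have
\begin{equation}\label{e:far}
(\forall x\in A)(\forall t\in\{1,\dots,n\})\quad\scal x{e_t}\ge\theta/2.
\end{equation}
Any point $\hat x$ such that $\scal{\hat x}{e_t}\le\theta/4$ for all $t>q$ is then at distance at least $\sqrt q\,\theta/4>1/6$ from $A$.

\emph{First construction.} Suppose that the method is deterministic and that $N\le q\lfloor p/2\rfloor$, where $q=\lfloor K/12\rfloor$. Split the queries into $q$ consecutive blocks of at most $\lfloor p/2\rfloor$ queries each, and regard blocks $q+1,\dots,n$ as empty. Let $I_j$ be the set of all $t\le n$ such that the index $j$ is not queried in block $t$, and define
\[
g_j(x)=\frac12\Bigl(\sum_{t\in I_j}\ell_t(x)^2\Bigr)^{1/2}.
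\]
This function is convex and $1$-Lipschitzian. As a subgradient we take the gradient where $g_j>0$, and $0$ elsewhere. The vector $e_t$ is chosen at the end of block $t$, orthogonal to $e_1,\dots,e_{t-1}$, to all the points queried so far and, if $t>q$, to the output.

This definition is not circular. Indeed, if $(j,u)$ is a query in block $t$, then $t\notin I_j$ and $\ell_s(u)=0$ for $s>t$. The answer thus depends only on $e_1,\dots,e_{t-1}$ and on $I_j\cap\{1,\dots,t-1\}$, which have already been fixed.

Every $t$ belongs to at least $p/2$ of the sets $I_j$. Hence, for $x\in A$, we have $\sum_t\ell_t(x)^2\le8/K^2$ and
\[
\theta-\scal x{e_t}\le\sqrt{8n}/K=\sqrt8\,n\theta/K\le\theta/2.
\]
So \eqref{e:far} holds, and the output is at distance at least $1/6$ from $A$.

\emph{Second and third constructions.} Let $(b_{t,i})_{t\le n,\,i\le m}$ be an orthonormal family, with $m$ to be chosen, and set $e_t=b_{t,J_t}$, where $J_1,\dots,J_n$ are independent and uniform on $\{1,\dots,m\}$. Define
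\begin{equation}\label{e:g}
g_j(x)=\max\Bigl\{0,\ \|x\|-1,\ \max_{t\colon o_t=j}h_t(x)\Bigr\},
\end{equation}
where the affine functions $h_t$ and the random indices $o_t\in\{1,\dots,p\}$, which are independent of $(J_t)$, are given by one of the following.
\begin{enumerate}[label=(\alph*)]
\item $q=\lfloor(K/12)^{2/3}/2\rfloor$, $\gamma=1/K$, $h_t=(\ell_t-3\gamma)/3$, and $o_1,\dots,o_n$ are independent and uniform.
\item $q=\lfloor K^2/128\rfloor$, $\gamma=\theta/(12n)$, $h_t(x)=(\theta-\scal x{e_t}-3\gamma t)/2$, and $o_1=\dots=o_n$ is uniform.
\end{enumerate}
As a subgradient we take the gradient of the first maximal term in \eqref{e:g}. In both cases $\gamma\le\theta/4$. For $x\in A$, the quantity $\theta-\scal x{e_t}$ is at most $6n/K\le\theta/2$ in case (a) and at most $2/K+\theta/4\le\theta/2$ in case (b), so \eqref{e:far} holds. Each $h_t$ is $(1/2)$-Lipschitzian and $h_t(w)\le0$. Hence $g_j(w)=0$, and $h_t(x)<\|x\|-1$ if $\|x\|>3$.

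Consider the following simulated execution of the method, which maintains a counter $t$ starting at $0$. At a query $(j,u)$, the counter is first increased by one if $t<n$ and $j=o_{t+1}$. The query is then answered using \eqref{e:g} with all the terms $h_s$, $s>t$, removed. For $s\le n$, let $\mathcal E_s$ be the variant of this execution in which the counter is not allowed to exceed $s-1$. It does not depend on $J_s$, nor, in case (a), on $o_s$. It makes the same queries as the simulated execution up to and including the one that brings the counter to $s$, and it has the same output if there is no such query.

A fixed point $u\in B(0,3)$ satisfies $|\scal u{e_s}|>\gamma$ with probability at most $9/(m\gamma^2)$. We apply this to the queries and the output of each $\mathcal E_s$, and we take $m\ge36n(N+1)/\gamma^2$. Then the following holds with probability at least $3/4$: every point $u\in B(0,3)$ that is submitted as a query or as the output of the simulated execution, at a time when the counter equals $t$, satisfies
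\begin{equation}\label{e:small}
(\forall s>t)\quad|\scal u{e_s}|\le\gamma.
\end{equation}
On this event all the simulated answers are the true ones. This is clear if $\|u\|>3$. Otherwise, for $s\ge t+2$, \eqref{e:small} gives $h_s(u)<0$ in case (a) and $h_s(u)<h_{t+1}(u)$ in case (b), while $h_{t+1}$ is taken into account whenever it occurs in the queried function. Now $A\subset B(0,2)$. Hence, if in addition the final value $t^*$ of the counter is at most $q$, the output is at distance at least $1/6$ from $A$.

It remains to find budgets for which $t^*>q$ has probability at most $1/4$. In case (b) we have $t^*\le N$, so $N\le q$ suffices. If the method is prescribed, then $\EE t^*\le N/p$, so $N\le pq/4$ suffices.

In case (a), let $W_s$ be the number of queries needed to bring the counter from $s-1$ to $s$, with $W_s=\infty$ if it never reaches $s$. If $W_s\le p/8$, then $o_s$ is one of the first $\lfloor p/8\rfloor$ indices queried by $\mathcal E_s$ after its counter has reached $s-1$. This has probability at most $1/8$. If $N\le pq/16$ and $t^*>q$, at least $q/2$ of the numbers $W_1,\dots,W_q$ are at most $p/8$. By Markov's inequality, this has probability at most $1/4$.

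For these budgets, the conclusion therefore holds with probability at least $1/2$ over the seed and the instance, and hence for some fixed instance. Since $K\ge36$, we have $q\ge1$ in all three constructions. The budgets obtained are of order $pK$ for deterministic methods, $pK^{2/3}$ and $K^2$ for all methods, and $pK^2$ for prescribed methods. In view of \eqref{e:psi}, the proof is complete.
\end{proof}

\section{Application to best approximation from fixed point sets}\label{sec:4}

\begin{problem}\label{p:1}
Suppose that $Z\ne\varnothing$, that $x_0\notin Z$, and that each operator $\mathrm{Id}-T_j$ is demiclosed at $0$. Set $D=d_Z(x_0)$. Given $\delta\in\left]0,1\right]$, find $x\in\HH$ such that $\|x-\proj_Zx_0\|\le\delta D$.
\end{problem}

Without an error bound, Haugazeau's method can be arbitrarily slow \cite{Pang15}. We measure the conditioning of the problem as follows.

\begin{definition}\label{d:reg}
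Let $\kappa\ge1$. Problem~\ref{p:1} is \emph{$\kappa$-regular} if there exist convex $1$-Lipschitzian functions $f_1,\dots,f_p\colon\HH\to\RR$ such that, on $B(x_0,D)$,
\[
(\forall j)\;\;f_j\le\rho_j\qquad\text{and}\qquad d_Z\le\kappa\max_{1\le j\le p}f_j^+.
\]
\end{definition}

The functions $f_j$ are used only in the analysis. The definition covers the usual regularity assumptions of projection methods \cite{Baus96}.

\begin{example}\leavevmode
\begin{enumerate}
\item Suppose that $d_{\Fix T_j}\le\sigma\rho_j$ for every $j$ and that $d_Z\le\nu\max_jd_{\Fix T_j}$ on $B(x_0,D)$, where $\sigma\ge1$ and $\nu\ge1$. Then the problem is $\sigma\nu$-regular, with $f_j=d_{\Fix T_j}/\sigma$. For projectors, $\sigma=1$.
\item Let $T_j$ be a subgradient projector of a convex $L$-Lipschitzian function $h_j$, and suppose that $h=\max_jh_j$ satisfies $h(y)\le-\alpha<0$ for some $y\in\HH$. Moving from $x$ toward $y$ shows that $d_Z(x)\le\|x-y\|h(x)^+/\alpha$. Hence the problem is $\kappa$-regular with $f_j=h_j/L$ and $\kappa=L(D+\|x_0-y\|)/\alpha$.
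\end{enumerate}
\end{example}

\subsection{Algorithm and convergence}

The following scheme uses neither $\kappa$, $D$, nor $\delta$. Its guarantees concern the Haugazeau iterates themselves, and the means $z$ need not be computed.

\begin{theorem}\label{t:main}
In the setting of Problem~\ref{p:1}, start Algorithm~\ref{a:1} with $r=\max_j\rho_j(x_0)$ and $K=1$, and perform successive $(r,K)$-runs, updating the parameters as follows.
\begin{itemize}[itemsep=0pt]
\item After a success, halve $r$.
\item After an overflow, double $r$. If the preceding run was a success, double $K$ as well.
\end{itemize}
Let $u_n$ be the current iterate after $n$ evaluations. Then the following hold.
\begin{enumerate}
\item\label{t:maini} If the runs are those of Algorithm~\ref{a:det}, then $u_n\to\proj_Zx_0$ strongly. If they are those of Algorithm~\ref{a:ran}, the same is true almost surely and in the mean square.
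\item\label{t:mainii} Suppose that the problem is $\kappa$-regular, set $\Lambda=\kappa/\delta$, and let $N_\delta$ be the least integer such that $\|u_n-\proj_Zx_0\|\le\delta D$ for all $n\ge N_\delta$. Then
\[
N_\delta=O(p\Lambda+\Lambda^2)\;\text{ for Algorithm~\ref{a:det}},\qquad
\EE N_\delta=O(p\Lambda^{2/3}+\Lambda^2)\;\text{ for Algorithm~\ref{a:ran}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We argue on the almost sure event on which every run terminates. Set $\Delta=D^2-\varphi(x)$, where $x$ is the current iterate. By Lemma~\ref{l:1}, $\Delta$ is nonincreasing and $\|x-\proj_Zx_0\|^2\le\Delta\le D^2$. Since $Z\ne\varnothing$, the set $C$ is never empty. Therefore
\begin{equation}\label{e:over}
\text{an $(r,K)$-run can overflow only if $r^2<\Delta$ at its start.}
\end{equation}

\ref{t:maini}: Initially $0<r\le D$. By \eqref{e:over}, $r\le2D$ throughout and there are infinitely many successes. If there are infinitely many overflows, then $K\to+\infty$; otherwise $r\to0$. In both cases $r/K\to0$.

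The points returned by the successful runs lie in $B(x_0,D)$, so they have a weak sequential cluster point $\bar z$. Suppose that $\bar z\notin\Fix T_j$ for some $j$. Then there is an affine $1$-Lipschitzian function $h$ such that $h(\bar z)>0$ and $h<0$ on $\Fix T_j$. The set $B(x_0,D)\cap\{h\ge0\}$ is weakly sequentially compact and does not meet $\Fix T_j$. By demiclosedness, $\rho_j$ has a positive infimum on it. Hence $\epsilon h\le\rho_j$ on $B(x_0,D)$ for some $\epsilon\in\left]0,1\right]$. Definition~\ref{d:run}, applied to $f=\epsilon h$, now gives $h(\bar z)\le0$, a contradiction.

Thus $\bar z\in Z$, and weak lower semicontinuity of the norm yields $D\le\|\bar z-x_0\|\le\lim\|u_n-x_0\|$. We conclude that $\Delta\to0$. Mean square convergence follows by dominated convergence.

\ref{t:mainii}: Set $\beta=\delta D$, so that $\kappa D=\beta\Lambda$. If an $(r,K)$-run succeeds and returns $z$, then $d_Z(z)\le\kappa r/K$. By Lemma~\ref{l:1}\ref{l:1iii},
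\begin{equation}\label{e:succ}
\Delta\le2\beta\Lambda r/K\quad\text{at the end of a successful $(r,K)$-run.}
\end{equation}
Call a run \emph{early} if $\Delta>\beta^2$ at its start. Then $N_\delta$ is at most $p$ plus the number of evaluations made in early runs. We claim that, at the start of an early $(r,K)$-run,
\begin{equation}\label{e:inv}
\Delta\le\Bigl(\frac{8\beta\Lambda}K\Bigr)^2\quad\text{and}\quad\frac{\beta K}{4\Lambda}\le r\le\frac{16\beta\Lambda}K.
\end{equation}
For the first run, this follows from $\Delta=D^2$ and $\beta/\Lambda\le D/\kappa\le r\le D\le\beta\Lambda$. Suppose that \eqref{e:inv} holds for an $(r,K)$-run and that the next run is early. There are three cases.
\begin{itemize}
\item The run succeeds. Then \eqref{e:succ} gives $\beta^2<2\beta\Lambda r/K$, that is, $r/2>\beta K/(4\Lambda)$. So \eqref{e:inv} holds for $(r/2,K)$.
\item The run overflows and $K$ is unchanged. Then \eqref{e:over} and \eqref{e:inv} give $r<8\beta\Lambda/K$. So \eqref{e:inv} holds for $(2r,K)$.
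\item The run overflows and follows a successful $(2r,K)$-run. By \eqref{e:over} and \eqref{e:succ}, $r^2<\Delta\le4\beta\Lambda r/K$ at its start. Hence $r<4\beta\Lambda/K$ and $\Delta\le(4\beta\Lambda/K)^2$. So \eqref{e:inv} holds for $(2r,2K)$.
\end{itemize}
This proves the claim, which implies that $K<8\Lambda$ in every early run. While $K$ stays constant, $r$ is first doubled a number of times and then halved a number of times. By \eqref{e:inv}, there are thus at most $1+4\log_2(8\Lambda/K)$ early runs with a given value of $K$. For $\gamma\in\{2/3,1\}$,
\[
\sum_{K\in\{1,2,4,\dots\},\;K<8\Lambda}\Bigl(1+4\log_2\frac{8\Lambda}K\Bigr)(pK^\gamma+K^2)=O(p\Lambda^\gamma+\Lambda^2).
\]
The result follows from Theorem~\ref{t:det}, and from Theorem~\ref{t:ran} applied conditionally at the start of each run.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{t:opt}
Suppose that $\dim\HH=\infty$, $p\ge2$, $\kappa\ge2$, and $0<\delta\le1/216$. For each of the three classes of methods, the complexity of the $\kappa$-regular instances of Problem~\ref{p:1} is $\Theta\bigl(\psi(p,\kappa/\delta)\bigr)$.
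\end{theorem}

\begin{proof}
The deterministic and randomized upper bounds follow from Theorem~\ref{t:main}\ref{t:mainii} and Markov's inequality. For the prescribed class, use classical steps with independent uniform indices, as in \cite[Section~4]{Mada26}, and set $\Delta_n=D^2-\varphi(x_n)$. By Lemma~\ref{l:1},
\[
\Delta_{n+1}\le\Delta_n-\rho_{k_n}(x_n)^2\quad\text{and}\quad\Delta_n\le2D\,d_Z(x_n)\le2\kappa D\max_j\rho_j(x_n).
\]
Jensen's inequality gives $\EE\Delta_{n+1}\le\EE\Delta_n-(\EE\Delta_n)^2/(4p\kappa^2D^2)$, whence $\EE\Delta_n\le4p\kappa^2D^2/n$. By Markov's inequality, $\lceil12p\kappa^2/\delta^2\rceil$ evaluations suffice.

For the lower bounds, we may work in $\HH\times\RR$, which is isometric to $\HH$, and take $x_0=(0,0)$. Set
\[
r=12\delta\le1,\qquad K=\kappa/r\ge36,\qquad L=\sqrt{\kappa^2-1}\ge\kappa/2.
\]
Let $g_1,\dots,g_p$ be nonnegative convex $1$-Lipschitzian functions on $\HH$ that vanish at a unit vector $w$, and set $g=\max_jg_j$. Define
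\[
f_j(x,\xi)=\frac{1+Lr\,g_j(x/r)-\xi}\kappa\quad\text{and}\quad T_j=G_{f_j}.
\]
Each $f_j$ is convex and $1$-Lipschitzian. By Lemma~\ref{l:2}, $Z=\{(x,\xi)\mid\xi\ge1+Lr\,g(x/r)\}$. Increasing $\xi$ shows that $d_Z\le\kappa\max_jf_j^+$, so we have a $\kappa$-regular instance of Problem~\ref{p:1}. Since $(rw,1)\in Z$, we have $D\le1+r^2/2<2$. The solution $(x^*,\xi^*)$ satisfies $1+Lr\,g(x^*/r)\le\xi^*\le D$, and therefore
\[
g(x^*/r)\le r/(2L)\le1/K.
\]
If $(\hat x,\hat\xi)$ is within $\delta D<r/6$ of the solution, then $\hat x/r$ is at distance less than $1/6$ from $\{g\le1/K\}$. An evaluation of $T_j$ can be simulated by one first-order query to $g_j$. Hence a method for Problem~\ref{p:1} yields a first-order method of the same class and with the same budget, which outputs such a point with probability at least $2/3$. By Theorem~\ref{t:low}, this budget exceeds $c\,\psi(p,\kappa/(12\delta))$.
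\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item With Algorithm~\ref{a:ran}, the method of Theorem~\ref{t:main} is an instance of the abstract stochastic Haugazeau method \cite[Algorithm~1.1]{Mada26}. That scheme thus contains a method which is optimal among all randomized ones. Its version with independent uniform indices is optimal among prescribed methods. In particular, activating blocks of independent indices and extrapolating cannot improve the order of the worst-case number of evaluations.
\item The lower bounds concern general firmly quasinonexpansive operators. We do not claim that they hold for narrower families, such as exact projectors.
\end{enumerate}
\end{remark}

\section{Application to the minimization of a maximum of convex functions}\label{sec:5}

\begin{problem}\label{p:2}
Let $f_1,\dots,f_p\colon\HH\to\RR$ be convex and $L$-Lipschitzian, let $R>0$, and let $\varepsilon\in\left]0,LR\right]$. Set $F=\max_jf_j$ and $F^*=\min F(B(x_0,R))$. Find $x\in B(x_0,R)$ such that $F(x)\le F^*+\varepsilon$.
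\end{problem}

No regularity is assumed here, and $F^*$ is unknown. As in level methods \cite{Lema95}, we search for it by testing sublevel sets. An overflow certifies that the tested level is too low.

\begin{theorem}\label{t:max}
Set $K=LR/\varepsilon$. Then the following hold.
\begin{enumerate}
\item\label{t:maxi} Problem~\ref{p:2} can be solved deterministically with $O(pK+K^2)$ first-order queries.
\item\label{t:maxii} It can be solved with probability one by a randomized algorithm that makes $O(pK^{2/3}+K^2)$ first-order queries in expectation.
\item\label{t:maxiii} If $\dim\HH=\infty$, $p\ge2$, and $K\ge36$, its complexity is $\Theta(\psi(p,K))$ for each of the three classes of methods.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation and a rescaling, we may assume that $x_0=0$, $L=R=1$, and $\varepsilon=1/K$.

\ref{t:maxi} and \ref{t:maxii}: We maintain numbers $\alpha<\beta$ and a point $\hat x\in B(0,1)$ such that $\alpha\le F^*$ and $F(\hat x)\le\beta$. Initially $\hat x=0$, $\beta=F(0)$, and $\alpha=\beta-1$, which takes $p$ queries. While $\omega=\beta-\alpha>\varepsilon$, set
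\[
\zeta=\alpha+\omega/2,\qquad T_j=G_{f_j-\zeta},\qquad K'=4/\omega,
\]
restart Algorithm~\ref{a:1} from $C_0=\HH$, and perform one $(1,K')$-run. By Lemma~\ref{l:2}, $Z=\{F\le\zeta\}$ and $f_j-\zeta\le\rho_j$, and an evaluation of $T_j$ takes one first-order query.

If the run overflows, then $C$ contains $Z$ and does not meet $B(0,1)$. Hence $F^*\ge\zeta$, and we set $\alpha=\zeta$. If it succeeds, it returns $z\in B(0,1)$ such that $F(z)\le\zeta+\omega/4$, and we set $\hat x=z$ and $\beta=\zeta+\omega/4$.

In both cases $\omega$ is multiplied by at most $3/4$. The loop therefore ends, and $\hat x$ then solves the problem. The successive values of $K'$ grow by a factor of at least $4/3$ and stay below $4K$. Summing the bounds of Theorem~\ref{t:det} or Theorem~\ref{t:ran} over these values proves the claims.

\ref{t:maxiii}: The upper bounds follow from \ref{t:maxi}, from \ref{t:maxii} and Markov's inequality, and, for the prescribed class, from the projected subgradient method \cite{Nemi83}, which queries all $p$ functions in each of its $O(K^2)$ iterations. The lower bounds follow from Theorem~\ref{t:low}, whose instances satisfy $F^*=0$.
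\end{proof}

\begin{remark}
By Remark~\ref{r:cost}, the algorithm of Theorem~\ref{t:max}\ref{t:maxii} also performs only $O(pK^{2/3}+K^2)$ vector operations in expectation. Its answer is always correct, and randomness affects only its running time.
\end{remark}

\end{document}
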